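\documentclass[12pt, leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{\bf Convergence of non-monotone dissipative schemes for Tonelli Hamilton-Jacobi equations with weak shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
\noindent We consider explicit difference schemes with $C^2$ numerical Hamiltonians for Tonelli Hamilton-Jacobi equations in any dimension. We prove that a scheme whose linearization is dissipative of order two converges to the viscosity solution at the rate $\sqrt h$, provided that the jumps of the gradient of that solution, multiplied by the mesh ratio, are small. Neither monotonicity nor any bound on the discrete solution is assumed. For weak shocks, this takes the Lax-Friedrichs scheme up to its von Neumann limit, where the transition probabilities of the associated random walks may be negative. We also construct discrete weak KAM solutions, for nearly integrable Hamiltonians or small mesh ratios. Examples show that neither the stability nor the smallness assumption can be dropped.
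\end{abstract}

\tableofcontents

\section{Introduction}

We show that linear stability can replace monotonicity in the approximation of viscosity solutions with weak shocks, and we apply this to weak KAM theory on a grid.

\subsection{Random walk with signed weights}

Let $H$ be a Tonelli Hamiltonian, periodic in $(x,t)$. Consider the equation
\begin{equation}\label{HJ}
V_t+H(x,t,V_x)=0\quad\mbox{in }\R^d\times(0,T]
\end{equation}
and its Lax-Friedrichs discretization with a fixed mesh ratio $\lambda=\tau/h$,
\begin{equation}\label{LF}
v(x,t+\tau)=\frac1{2d}\sum_{y=\pm e_1,\ldots,\pm e_d}v(x+hy,t)-\tau H(x,t,D_xv(x,t)),
\end{equation}
where $D_x$ is the centered difference. Soga \cite{Soga5}, \cite{Soga} interprets \eqref{LF} as the dynamic programming equation of a controlled random walk. The action minimizing walk jumps by $hy$ with probability
\begin{equation}\label{weights}
\rho_y=\frac1{2d}-\frac\lambda2\,y\cdot H_p .
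\end{equation}
From this he derives an error estimate of order $\sqrt h$, convergence of the discrete derivatives, time-global stability and a weak KAM theory on the grid. The interpretation requires $\rho_y\ge0$, that is,
\begin{equation}\label{cube}
d\lambda|H_p|_\infty\le1 .
\end{equation}
This is also the condition for \eqref{LF} to be monotone. Linear stability in the sense of von Neumann requires only
\begin{equation}\label{ball}
\sqrt d\,\lambda|H_p|\le1 ,
\end{equation}
with the Euclidean norm. The two conditions agree for $d=1$. For $d\ge2$, the cube \eqref{cube} is inscribed in the ball \eqref{ball}, and the time steps they allow differ by a factor of up to $\sqrt d$. Between the two, some weights are negative. The random walk disappears, together with the maximum principle on which the Lipschitz and semiconcavity estimates rest. It is then unclear whether the scheme stays bounded after shocks appear, and whether it selects the viscosity solution.

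We study this question for general explicit schemes with $C^2$ numerical Hamiltonians. Our main result, Theorem \ref{main}, is the following: {\it if the linearized scheme is dissipative of order two along a Lipschitz viscosity solution $V$, and if $\lambda$ times the local oscillation of $V_x$ is below a threshold independent of $h$, then the discrete solutions converge to $V$ at the rate $\sqrt h$, and their derivatives stay bounded and converge wherever $V$ is differentiable at a positive time.} The shocks may form, collide and accumulate in an arbitrary way, and $V_x$ need not be small. Here are the consequences.
\begin{itemize}
\item For sufficiently weak shocks, \eqref{LF} converges whenever \eqref{ball} holds with a margin (Corollary \ref{cor}).
\item If the linear part of a scheme is dissipative and $\lambda$ is small in terms of the Lipschitz constant of the data and of $T$, the scheme converges with shocks of any strength. This includes schemes that are not monotone for any $\lambda>0$ (Corollary \ref{cor}).
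\item For nearly integrable Hamiltonians in the whole dissipative range, and for all Tonelli Hamiltonians if the linear part is dissipative and $\lambda$ is small, there are time-periodic discrete solutions. They yield the effective Hamiltonian up to $O(\sqrt h)$ and accumulate on weak KAM solutions (Theorem \ref{KAM}).
\end{itemize}
The smallness assumption cannot be dropped. For $d\ge10$, we give oscillating data for which \eqref{ball} holds with a margin and \eqref{LF} converges to a function that does not solve \eqref{HJ}.

The proof has two parts. First, Jensen's inequality for the exponential function fails pointwise for signed weights, but dissipativity restores it {\it after summation over the grid}. This gives a comparison principle with a logarithmic defect, and then an error estimate, as long as the discrete derivative has small local oscillation. Second, we prove that this oscillation does stay small. At every scale above the width of a numerical shock, we compare the discrete solution with an exact one and use the semiconcavity of the latter. At the width of the shock, the scheme is close to a viscous equation, for which the maximum principle is available.

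In Section 2, we state the main theorem and carry out the first part. In Section 3, we carry out the second part and finish the proof. Section 4 deals with weak KAM solutions, and Section 5 contains the examples.

\subsection{Convergence theory and related literature}

For smooth solutions of nonlinear hyperbolic problems, Strang \cite{Strang} shows that consistency and $\ell^2$-stability of the linearized scheme imply convergence. For viscosity solutions, the general theory is that of Crandall-Lions \cite{CL}, Souganidis \cite{Souganidis} and Barles-Souganidis \cite{BS}, and it assumes monotonicity. See Basti-Camilli \cite{BC} for recent $L^p$ error estimates in the convex case.

The convergence results for non-monotone schemes that we know build a substitute for monotonicity into the scheme or into the hypotheses. Lions-Souganidis \cite{LS} and Lin-Tadmor \cite{LT} rely on one-sided bounds for second differences of the discrete solution. Filtered schemes \cite{BFS} and semi-Lagrangian schemes with large time steps \cite{Ferretti} are monotone up to an error that is controlled at each step. Feng-Lewis \cite{FL} use a generalized monotonicity. For conservation laws in one dimension, weak shocks and dissipative first order schemes form the setting in which Majda-Ralston \cite{MR} construct discrete shock profiles. We know of no earlier theorem that derives convergence to non-smooth viscosity solutions in several dimensions from a condition on the symbol of the scheme.

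Several ingredients come from elsewhere. Exponential test functions are classical for equations with quadratic growth in the gradient \cite{BMP}, and exponential weights for heat kernel bounds \cite{Davies}. Soga \cite[Subsection 2.8]{Soga} obtains a bound on the discrete derivative from an error estimate and discrete semiconcavity, and this is the starting point of our Section 3. Turning an algebraic error estimate into a Lipschitz estimate by iteration over scales is the method of Armstrong-Smart \cite{AS} in homogenization, following Avellaneda-Lin \cite{AL}. Our bounds on the Green function are of the type found in Thom\'ee \cite{Thomee}.

The results have the following limitations. The threshold for the shock strength comes from a compactness argument and is not explicit. Dissipativity of order two forces first order accuracy, so schemes of Lax-Wendroff type are not covered. We do not claim that the rate $\sqrt h$ is optimal; for the vanishing viscosity method it is not \cite{CD}.

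\section{Dissipative scheme and Hamilton-Jacobi equation on grid}

We assume the following throughout:
\begin{enumerate}
\item[(H1)] $H:\T^d\times\T\times\R^d\to\R$ is $C^2$,
\item[(H2)] $H_{pp}$ is positive definite,
\item[(H3)] $H$ is superlinear in $p$, uniformly in $(x,t)$,
\item[(H4)] the Hamiltonian flow is complete.
\end{enumerate}
We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $B_R$ for the open ball of radius $R$ about the origin.

\subsection{Viscosity solution}

By a viscosity solution of \eqref{HJ} we mean the Lipschitz solution given by the Lax-Oleinik formula from a Lipschitz function $V(\cdot,0)$ on $\R^d$. We use two standard facts \cite{Cannarsa}, \cite{Fathi}.
\begin{enumerate}
\item[(V1)] Each $(x,t)$ with $t>0$ is the end point of a minimizing curve $\gamma$. The curve and its momentum $q$ solve Hamilton's equations, and the derivative of $V$ along the curve is $q\cdot\gamma'-H$. We have $q(t')=V_x(\gamma(t'),t')$ for $0<t'<t$, and also for $t'=t$ if $V_x(x,t)$ exists. If $V(\cdot,0)-p\cdot x$ is $\alpha$-Lipschitz, then $|q(0)-p|\le\alpha$, and hence $|V_x(\cdot,t)-p|\le\alpha+t\sup|H_x|$.
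\item[(V2)] If $H_{pp}\ge\kappa$, then $V(\cdot,t)$ is semiconcave, with
$$V_{xx}(\cdot,t)\le\frac{(1+t\sup|H_{xp}|)^2}{\kappa t}+t\sup|H_{xx}|.$$
\end{enumerate}
Here the suprema and the bound $\kappa$ are needed only along minimizing orbits. The constant in (V2) bounds the second variation of the action for the curves $\gamma(t')+(t'/t)z$.

\subsection{Dissipative scheme}

Let $Y\subset\Z^d$ be a finite set such that $Y-Y$ generates a lattice $\Lambda$ of rank $d$. Fix $y_*\in Y$, and set $\Lambda_k:=\Lambda-ky_*$ and $b:=\max_{y\in Y}|y|$. Note that $x\in\Lambda_{k+1}$ implies $x+Y\subset\Lambda_k$. The grid consists of the points $(hm,\tau k)$ with $k\ge0$ and $m\in m_*+\Lambda_k$, where $m_*\in\Z^d$ is fixed. For $s=(s_y)_{y\in Y}$ and $p\in\R^d$, write
$$\osc s:=\max_{y,y'}|s_y-s_{y'}|,\qquad\NN(s):=\sum_{y,y'}|s_y-s_{y'}|^2,\qquad\iota p:=(p\cdot y)_{y\in Y}.$$
We consider the scheme
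\begin{equation}\label{scheme}
v(x,t+\tau)=\sum_{y\in Y}a_yv(x+hy,t)-\tau\,G\Big(x,t,\big(h^{-1}v(x+hy,t)\big)_{y\in Y}\Big).
\end{equation}
The real numbers $a_y$ satisfy $\sum a_y=1$ and $\sum a_yy=0$. The function $G\in C^2(\T^d\times\T\times\R^Y)$ is unchanged when a common constant is added to all $s_y$, and $G(x,t,\iota p)=H(x,t,p)$. Linearization at the slope $p$ gives the weights
$$\rho_y(x,t,p):=a_y-\lambda G_{s_y}(x,t,\iota p),\qquad\sum_y\rho_y=1 .$$
The scheme \eqref{LF} on the staggered grid of \cite{Soga} is the case $Y=\{\pm e_i\}$, $m_*=e_1$, with the weights \eqref{weights}.

We say that real weights $\rho$ with sum $1$ are {\it $\sigma$-dissipative} if
\begin{equation}\label{diss}
1-\Big|\sum_y\rho_ye^{\ii\vartheta\cdot y}\Big|^2\ge\sigma\,\NN\big((e^{\ii\vartheta\cdot y})_y\big)\quad\mbox{for all }\vartheta\in\R^d,
\end{equation}
and {\it dissipative} if this holds for some $\sigma>0$. This is the usual dissipativity of order two on the lattice $\Lambda$. It implies $|\rho_y|\le1$. Introduce the signed variance
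$$\Var_\rho(s):=\sum_y\rho_y|s_y|^2-\Big|\sum_y\rho_ys_y\Big|^2=\frac12\sum_{y,y'}\rho_y\rho_{y'}|s_y-s_{y'}|^2 .$$
The left hand side of \eqref{diss} is $\Var_\rho((e^{\ii\vartheta\cdot y})_y)$. Hence weights with sum $1$ that are close to $\sigma$-dissipative ones, in terms of $Y$ and $\sigma$, are $(\sigma/2)$-dissipative.

\begin{Lemma}\label{LFdiss}
If $d\lambda^2|H_p|^2<1$, the weights \eqref{weights} are $\sigma$-dissipative with $\sigma=(1-d\lambda^2|H_p|^2)/(8d^2)$. If $d\lambda^2|H_p|^2>1$, the left hand side of \eqref{diss} is negative for some $\vartheta$.
\end{Lemma}
\begin{proof}
Set $g:=d^{-1}\sum_i\cos\vartheta^i$. Then $\NN((e^{\ii\vartheta\cdot y})_y)=8d^2(1-g^2)$, and the left hand side of \eqref{diss} is $1-g^2-\lambda^2(\sum_iH_{p^i}\sin\vartheta^i)^2$. The first claim follows from $\sum_i\sin^2\vartheta^i\le d(1-g^2)$. For the second, take a small $\vartheta$ parallel to $H_p$.
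\end{proof}

\subsection{Main theorem}

Set $\UU_r(x_0,t_0):=\{(x,t)\in\R^d\times[0,T]\,|\,|x-x_0|<r,\ |t-t_0|<r\}$.

\begin{Thm}\label{main}
There exist $C_0=C_0(Y,\sigma)\ge1$ and $\ep_0=\ep_0(Y,\sigma,\kappa_0)>0$, for all $\sigma,\kappa_0>0$, with the following property. Let $V$ be a viscosity solution of \eqref{HJ} with $|V_x|\le K$, and let $J,r>0$. Let $M,\kappa_0>0$ be such that
$$|G_{ss}|\le M\ \mbox{ for }\osc s\le C_0(K+J),\qquad H_{pp}\ge\kappa_0M\ \mbox{ for }|p|\le C_0(K+J).$$
Suppose that
\begin{enumerate}
\item[{\rm(A1)}] $\rho(x,t,V_x(x,t))$ is $\sigma$-dissipative for a.e. $(x,t)$,
\item[{\rm(A2)}] for each $(x_0,t_0)$, there is $P(x_0,t_0)\in\R^d$ with $|V_x-P(x_0,t_0)|\le J$ a.e. in $\UU_r(x_0,t_0)$,
\item[{\rm(A3)}] $\lambda MJ\le\ep_0$.
\end{enumerate}
Then the solution $v$ of \eqref{scheme} with $v(\cdot,0)=V(\cdot,0)$ on the grid satisfies the following.
\begin{enumerate}
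\item For $h\le h_0$, we have $|v-V|\le\beta\sqrt h$ at all grid points with $0\le t\le T$.
\item Let $0<J'\le J$, $r'>0$ and $h\le h_1$. If $|V_x-p|\le J'$ a.e. in $\UU_{r'}(x_0,t_0)$, then $v-p\cdot x$ is $C_0J'$-Lipschitz in $x$ on the grid points of $\UU_{r'/2}(x_0,t_0)$.
\end{enumerate}
The positive constants $\beta,h_0$ depend only on the scheme, including $\lambda$, and on $\sigma,K,J,r,T,M,\kappa_0$. The constant $h_1>0$ depends also on $J',r'$.
\end{Thm}

Since $r$ may be arbitrarily small, (A2) restricts only the size of the jumps of $V_x$. If $V_x(x_0,t_0)$ exists and $t_0>0$, then $V_x$ is continuous at this point by (V2), and the claim 2 applies with every $J'\in(0,J]$. Therefore
$$\frac{v(x+hz,t)-v(x,t)}h\to V_x(x_0,t_0)\cdot z\qquad(z\in\Lambda)$$
as $h\to0$ and the grid point $(x,t)$ tends to $(x_0,t_0)$.

\begin{Cor}\label{cor}
The conclusions of Theorem \ref{main} hold in each of the following cases.
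\begin{enumerate}
\item The scheme is \eqref{LF}, $|V_x|\le K$, $d\lambda^2|H_p(x,t,V_x)|^2\le1-\sigma'$ a.e. with $\sigma'>0$, and {\rm(A2)} holds with $J\le J_0$. Here $J_0>0$ depends only on $d,H,\lambda,K,\sigma'$.
\item The weights $(a_y)$ are dissipative, $V(\cdot,0)$ is any $\alpha$-Lipschitz function, and $\lambda\in(0,\lambda_1]$ is fixed. Here $\lambda_1>0$ depends only on $(a_y),G,\alpha,T$.
\end{enumerate}
\end{Cor}
\begin{proof}
In the case 1, use Lemma \ref{LFdiss}, choose $M,\kappa_0$ for $J=1$, and take $J_0\le1$ satisfying (A3). In the case 2, (V1) and (H4) give a bound $K=K(\alpha,T)$. Take $J=K$ and $P=0$. Then (A1) and (A3) hold for small $\lambda$, with $\sigma$ equal to half of the dissipativity constant of $(a_y)$.
\end{proof}

For an example of the case 2, replace the $i$-th centered difference in \eqref{LF} by the fourth order difference
$$\frac{27\{v(x+he_i)-v(x-he_i)\}-\{v(x+3he_i)-v(x-3he_i)\}}{48h}.$$
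The lattice $\Lambda$ is unchanged, so $(a_y)$ is still dissipative. The weights at $\pm3e_i$ are $\pm\lambda H_{p^i}/48$, so this scheme is not monotone for any $\lambda>0$.

\subsection{Normalization}

Given a grid point $(x_0,t_0)$ and $p_0\in\R^d$, set
\begin{equation}\label{normal}
u^k(x):=\frac{\lambda M}h\Big\{v(x_0+hx,t_0+\tau k)-hp_0\cdot x+\tau kH(x_0,t_0,p_0)\Big\},\quad x\in\Lambda_k .
\end{equation}
With the notation $f[x]:=(f(x+y))_{y\in Y}$, the scheme becomes $u^{k+1}(x)=S(x,k,u^k[x])$, where
$$S(x,t,s):=\sum_ya_ys_y-\lambda^2M\Big\{G\Big(x_0+hx,t_0+\tau t,\iota p_0+\frac s{\lambda M}\Big)-H(x_0,t_0,p_0)\Big\}.$$
Adding a constant to all $s_y$ adds the same constant to $S$, and $S(0,0,0)=0$. The same change of variables turns $V$ into a viscosity solution $U$ of
\begin{equation}\label{HJn}
U_t+\HH(x,t,U_x)=0,\qquad\HH(x,t,q):=-S(x,t,\iota q).
\end{equation}

Let $\eta>0$ and $N\in\N$. Set $\mu:=\eta/N$, $k_*:=\max\{-N,-t_0/\tau\}$ and $Q:=B_N\times[k_*,0]$. Until the end of Subsection 3.3, we assume the following, where (N1), (N2) and (N4) are required for all $(x,t)$, $\osc s\le5\eta\diam Y$ and $|q|\le5\eta$:
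\begin{enumerate}
\item[(N1)] $|S_{ss}|\le1$,
\item[(N2)] $\HH_{qq}\ge\kappa_0$,
\item[(N3)] $\rho^0:=S_s(0,0,0)$ is $\sigma$-dissipative,
\item[(N4)] $S$ and $S_s$ are $\mu$-Lipschitz in $(x,t)$, and $|S_{xx}|\le\mu^2$,
\item[(N5)] $u^k$ is $\eta$-Lipschitz on $\Lambda_k\cap B_N$ for $k_*\le k\le0$.
\end{enumerate}
The letters $C,C_1,c_1,\ldots$ and the symbol $O(\cdot)$ refer to positive constants that depend only on $Y$ and $\sigma$, unless stated otherwise. We always take $\eta$ small in terms of $Y$ and $\sigma$. Note that $\kappa_0\le C$ and that, for $(x,t)\in Q$ and $s,q$ as above,
\begin{equation}\label{basic}
|S_s-\rho^0|\le C\eta,\qquad|S(x,t,s)-s_{y_*}|\le C\eta,\qquad|\HH|\le C\eta,\qquad|\HH_q|\le C_1 .
\end{equation}

\subsection{Comparison with smooth functions}

Let $B\times[k_0,k_1]\subset Q$, where $B$ is an open ball of radius $R\ge1$ and $k_0,k_1$ are integers with $n:=k_1-k_0\ge1$. The {\it border} of this cylinder consists of its grid points that lie on the level $k_0$ or within distance $2b$ of $\partial B$.

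\begin{Prop}\label{comparison}
Let $\ep\ge\mu$. Let $\phi$ be a Lipschitz function on $B\times[k_0,k_1]$ such that $|\phi_x|\le4\eta$ and $\phi_x$ is $\ep$-Lipschitz in $(x,t)$. If $\phi_t+\HH(x,t,\phi_x)\ge-\ep$ a.e. and $u\le\phi$ on the border, then
$$u-\phi\le C\ep n+C\eta\log(2nR)$$
at all grid points of the cylinder. If $\phi_t+\HH(x,t,\phi_x)\le\ep$ a.e. and $\phi\le u$ on the border, the same bound holds for $\phi-u$.
\end{Prop}
\begin{proof}
Set $w:=u-\phi$ in the first case and $w:=\phi-u$ in the second, and write $\phi^k:=\phi(\cdot,k)$. Call $x\in\Lambda_{k+1}$ inner if its distance from the complement of $B$ exceeds $b$.

We first linearize about $\phi$. For inner $x$, integration in time gives, in the first case,
$$\phi^{k+1}(x)\ge\phi^k(x)-\HH(x,k,\phi_x(x,k))-C\ep\ge S(x,k,\phi^k[x])-C\ep .$$
The second case is symmetric. Set $\rho(x,k):=S_s(x,k,\phi^k[x])$. By (N1) and Taylor's formula, we have in both cases
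\begin{equation}\label{lin}
w^{k+1}(x)\le\sum_y\rho_y(x,k)w^k(x+y)+\NN(w^k[x])+C\ep .
\end{equation}
Furthermore, $\osc w^k[x]\le C\eta$, $\sum_y\rho_y=1$, $|\rho-\rho^0|\le C\eta$, and $\rho(\cdot,k)$ is $C\ep$-Lipschitz on the inner points.

Let $\theta:=\theta_0/\eta$, with $\theta_0\in(0,1)$ to be chosen. Define $\zeta^k:=e^{\theta w^k}$ on $\Lambda_k\cap B$ and $\zeta^k:=0$ on the rest of $\Lambda_k$. Fix an inner point $x$, and abbreviate $w=w^k[x]$, $\zeta=\zeta^k[x]$ and $\bar w=\sum_y\rho_yw_y$. We have $|w_y-\bar w|\le C\osc w\le C\eta$. Taylor's formula gives
\begin{align*}
\sum_y\rho_y\zeta_y^2&=e^{2\theta\bar w}\Big\{1+2\theta^2\Var_\rho(w)+O\big(\theta_0\theta^2\NN(w)\big)\Big\},\\
\zeta_y-\zeta_{y'}&=\theta e^{\theta\bar w}(w_y-w_{y'})(1+O(\theta_0)).
\end{align*}
For small $\theta_0$, the second formula shows that $\NN(\zeta)$ is comparable to $\theta^2e^{2\theta\bar w}\NN(w)$, and that
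$$\theta^2e^{2\theta\bar w}\Var_\rho(w)=\Var_{\rho^0}(\zeta)+O\big((\theta_0+\eta)\NN(\zeta)\big).$$
Since $\theta\NN(w)\le C\eta$, we also have $e^{2\theta\NN(w)}\le1+4\theta\NN(w)$. Taking the exponential of \eqref{lin}, we obtain
$$e^{-C\theta\ep}\zeta^{k+1}(x)^2\le\sum_y\rho_y\zeta_y^2-2\Var_{\rho^0}(\zeta)+C\big(\theta_0+\eta+\theta^{-1}\big)\NN(\zeta).$$
We choose first $\theta_0$ and then the upper bound on $\eta$ so that $\theta\ge1$ and the last coefficient is at most $2\sigma$. Then
\begin{equation}\label{point}
e^{-C\theta\ep}\zeta^{k+1}(x)^2\le\sum_y\rho_y(x,k)\zeta^k(x+y)^2-2\Big\{\Var_{\rho^0}(\zeta^k[x])-\sigma\NN(\zeta^k[x])\Big\}.
\end{equation}
The term in braces has no sign. However, Plancherel's identity and \eqref{diss} give
\begin{equation}\label{jensen}
\sum_{x\in\Lambda_{k+1}}\Big\{\Var_{\rho^0}(\zeta^k[x])-\sigma\NN(\zeta^k[x])\Big\}\ge0 .
\end{equation}

We sum \eqref{point} over the inner points. If $x$ is not inner, then $\zeta^{k+1}(x)$ and all entries of $\zeta^k[x]$ lie in $[0,1]$, and they vanish except for at most $CR^d$ such points. So these points contribute $O(R^d)$ to \eqref{jensen} and to $I_{k+1}$, where $I_k:=\sum_x\zeta^k(x)^2$. In the sum of the first terms on the right of \eqref{point}, the coefficient of $\zeta^k(x')^2$ is
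$$\sum_y\rho_y(x'-y,k)\le1+C\ep$$
if $x'\in B$ is farther than $2b$ from $\partial B$. The other points $x'$ contribute $O(R^d)$. Hence
$$I_{k+1}\le e^{C\theta\ep}(I_k+CR^d),\qquad I_{k_0}\le CR^d .$$
It follows that $I_k\le CnR^de^{C\theta\ep n}$ for $k_0\le k\le k_1$. Since $w^k\le(2\theta)^{-1}\log I_k$, the assertion is proved.
\end{proof}

\subsection{Local error estimate}

\begin{Prop}\label{error}
Let $k_*\le k_0<k_1\le0$ and $n:=k_1-k_0\le c_1N$, with $c_1$ sufficiently small. Let $W$ be a viscosity solution of \eqref{HJn} on $\R^d\times[k_0,k_1]$ with $|W_x|\le2\eta$ a.e. in $B_N\times[k_0,k_1]$. Then, for $x\in\Lambda_{k_1}\cap B_{N/2}$,
$$|u^{k_1}(x)-W(x,k_1)|\le E_0+C\eta\sqrt n,\qquad E_0:=\max_{\Lambda_{k_0}\cap B_N}|u^{k_0}-W(\cdot,k_0)| .$$
\end{Prop}
\begin{proof}
By \eqref{basic}, both $u$ and $W$ change by at most $C\eta$ between $(x',k+1)$ and $(x'+y_*,k)$. This gives the crude bound
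\begin{equation}\label{crude}
|u-W|\le E_0+C_2\eta n\quad\mbox{on the grid points of }B_{3N/4}\times[k_0,k_1].
\end{equation}
Let $B$ be the ball about $x$ of radius $R:=(C_1+C_2+2b)n$. It lies in $B_{3N/4}$ if $c_1$ is small. We apply Proposition \ref{comparison} twice with $\ep=C\eta/\sqrt n$. Note that $\mu\sqrt n\le\eta/\sqrt n$, and that the resulting bound is $C\eta\sqrt n$.

For the upper estimate, let $\gamma$ be a minimizing curve for $W(x,k_1)$, with momentum $q$. By (V1) and \eqref{basic}, it stays in $B$, with $|q|\le2\eta$ and $|\gamma'|\le C_1$. Set
$$\phi(x',t):=E_0+W(\gamma(t),t)+\big(3\eta+\mu(t-k_0)\big)\sqrt{n+|x'-\gamma(t)|^2}.$$
Then $|\phi_x|\le4\eta$ and $\phi_x$ is $\ep$-Lipschitz. By convexity of $\HH$ and (N4),
\begin{align*}
\phi_t&\ge-\HH(\gamma,t,q)-\HH_q(\gamma,t,q)\cdot(\phi_x-q)+\mu|x'-\gamma|\\
&\ge-\HH(\gamma,t,\phi_x)+\mu|x'-\gamma|\ \ge\ -\HH(x',t,\phi_x).
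\end{align*}
Moreover, $\phi\ge E_0+W+\eta|x'-\gamma(t)|$. Within distance $2b$ of $\partial B$, we have $|x'-\gamma(t)|\ge C_2n$. So $u\le\phi$ on the border by \eqref{crude}. Since $\phi(x,k_1)\le E_0+W(x,k_1)+4\eta\sqrt n$, the upper estimate follows.

For the lower estimate, let $\tilde W$ be the mollification of $W$ in $x$ with radius $\sqrt n$. On the cylinder, $|\tilde W-W|\le2\eta\sqrt n$ and $|\tilde W_x|\le2\eta$. The function $\tilde W_x$ is $C\eta/\sqrt n$-Lipschitz in $(x,t)$, because $|W_x|+|W_t|\le C\eta$. Jensen's inequality gives $\tilde W_t+\HH(x',t,\tilde W_x)\le\mu\sqrt n$. With $g(\ell):=\ell+\sqrt{n+\ell^2}$, set
$$\psi(x',t):=\eta\,g\Big(\sqrt{n+|x'-x|^2}-C_1(k_1-t)\Big),\qquad\phi:=\tilde W-E_0-2\eta\sqrt n-\psi .$$
We have $\psi\ge0$, $|\psi_x|\le2\eta$ and $\psi_t\ge C_1|\psi_x|$, and $\psi_x$ is $C\eta/\sqrt n$-Lipschitz. Hence $\phi_t+\HH(x',t,\phi_x)\le\ep$. Within distance $2b$ of $\partial B$, we have $\psi\ge C_2\eta n$. So $\phi\le u$ on the border. Since $\psi(x,k_1)\le3\eta\sqrt n$, the lower estimate follows.
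\end{proof}

\section{A priori estimate of discrete derivative}

We now show that the Lipschitz bound (N5) improves itself. In Subsections 3.1--3.3, we assume (N1)--(N5) and
\begin{enumerate}
\item[(N6)] $N\ge\eta^{-30}$, $|U_x|\le j$ a.e. in $Q$ for some $j\le\eta$, and $|u-U|\le N^{3/5}$ on the grid points of $Q$.
\end{enumerate}
If $k_*>-N$, then $k_*$ is the initial level. In that case $u^{k_*}=U(\cdot,k_*)$ is $j$-Lipschitz in $B_N$. We extend the restriction of each $u^k$ to $\Lambda_k\cap B_N$ to a function on $\R^d$ with the same Lipschitz constant, and denote it by the same symbol.

\subsection{Estimate on large scales}

A numerical shock of strength $\eta$ is expected to occupy about $\eta^{-1}$ cells. The next lemma controls the slopes of $u$ on longer distances.

\begin{Lemma}\label{large}
For $\max\{k_*,-N/2\}\le k\le0$, $x\in B_{N/4}$, $|e|=1$ and $\eta^{-1}\le R\le N^{2/3}$, we have
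$$\frac{|u^k(x+Re)-u^k(x)|}R\le j+C\eta^2+\frac C{\kappa_0}\,\eta(\eta R)^{-1/3}.$$
\end{Lemma}
\begin{proof}
Fix $(x,k)$. Let $\omega(R)$ be the larger of $j+\eta^2$ and the supremum of the left hand side over $e$. By (N6),
$$\omega(R)\le j+\eta^2+CN^{-1/15}\le j+C\eta^2\quad\mbox{for }N^{2/3}\le R\le2N^{2/3}.$$
By summation of a geometric series, it is enough to prove
\begin{equation}\label{dyadic}
\omega(R)\le\omega(2R)+\frac C{\kappa_0}\,\eta(\eta R)^{-1/3}\quad\mbox{for }\eta^{-1}\le R\le N^{2/3}.
\end{equation}
Set $n:=\lceil\eta^{-2}(\eta R)^{4/3}\rceil$. Then $n\le2N^{41/45}\le\eta N$, so that $\mu n\le\eta^2$. We also have
\begin{equation}\label{balance}
\frac Rn+\frac{\eta\sqrt n}R\le3\eta(\eta R)^{-1/3}.
\end{equation}
Let $k_0:=\max\{k-n,k_*\}$, and let $W$ be the viscosity solution of \eqref{HJn} with $W(\cdot,k_0)=u^{k_0}$. By (V1), all its momenta are bounded by $\eta+\mu n\le2\eta$. Proposition \ref{error} gives
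\begin{equation}\label{close}
|u^k-W(\cdot,k)|\le C\eta\sqrt n\quad\mbox{in }B_{N/3}.
\end{equation}

If $k_0>k-n$, then $k_0=k_*>-N$. In this case $W(\cdot,k)$ is $(j+\eta^2)$-Lipschitz by (V1), and \eqref{dyadic} follows from \eqref{close} and \eqref{balance}.

If $k_0=k-n$, then (V2) shows that $f(\ell):=W(x+\ell e,k)$ satisfies $f''\le\nu:=C/(\kappa_0n)$. Hence
$$\frac{f(2R)-f(0)}{2R}-\frac{\nu R}2\le\frac{f(R)-f(0)}R\le\frac{f(0)-f(-2R)}{2R}+\frac{3\nu R}2 .$$
We replace $W$ by $u$ using \eqref{close}, and obtain \eqref{dyadic} from \eqref{balance}.
\end{proof}

\subsection{Green function}

Set $Af(x):=\sum_y\rho^0_yf(x+y)$ and $\xi:=-\sum_y\rho^0_yy=\HH_q(0,0,0)$. Write $A^nf(x)=\sum_y\Gamma_n(y)f(x+y)$ and $\nabla_zf:=f(\cdot+z)-f$ for $z\in\Lambda$. Let $\|\cdot\|$ be the operator norm for the supremum norm.

\begin{Lemma}\label{green}
For $n\ge0$ and $z\in\Lambda$, we have
$$\sum_y|\Gamma_n(y)|\Big(1+\frac{|y+n\xi|}{\sqrt{n+1}}\Big)\le C,\qquad\|\nabla_zA^n\|\le C\min\Big\{1,\frac{|z|}{\sqrt{n+1}}\Big\}.$$
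\end{Lemma}
\begin{proof}
Let $n\ge1$ and $g(\vartheta):=\sum_y\rho^0_ye^{\ii\vartheta\cdot(y+\xi)}$, so that $g^n=\sum_y\Gamma_n(y)e^{\ii\vartheta\cdot(y+n\xi)}$. We work on the Voronoi cell about $0$ of the lattice $\{\vartheta\,|\,\vartheta\cdot\Lambda\subset2\pi\Z\}$. There $|g|\le e^{-c_2|\vartheta|^2}$ by \eqref{diss}, and $|g_\vartheta|\le C|\vartheta|$ by the choice of $\xi$. The chain rule gives
$$|\partial^\alpha g^n|\le Cn^{|\alpha|/2}e^{-c_2n|\vartheta|^2/2}\quad\mbox{for }|\alpha|\le d+1 .$$
By Plancherel's identity,
$$\sum_y|\Gamma_n(y)|^2\Big(1+\frac{|y+n\xi|}{\sqrt n}\Big)^{2d+2}\le Cn^{-d/2},$$
and the Cauchy-Schwarz inequality yields the first claim. For $z\in Y-Y$, the same argument applies to $(e^{\ii\vartheta\cdot z}-1)g^n$ and gains a factor $n^{-1/2}$. A general $z\in\Lambda$ is a sum of at most $C|z|$ elements of $Y-Y$.
\end{proof}

\subsection{Estimate on the grid scale}

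\begin{Prop}\label{gradient}
There is $C_*=C_*(Y,\sigma)\ge\diam Y$ with the following property. For each $\ep>0$, there is $\eta_0=\eta_0(Y,\sigma,\kappa_0,\ep)>0$ such that {\rm(N1)--(N6)} and $\eta\le\eta_0$ imply
$$|\nabla_zu^0(0)|\le C_*j+\ep\eta\quad\mbox{for all }z\in Y-Y .$$
\end{Prop}
\begin{proof}
Take $C_*$ to be $\diam Y$ times the bound for $\|A^n\|$ in Lemma \ref{green}. Suppose that the assertion fails along a sequence of schemes and solutions with $\eta\to0$. We may assume that $u^0(0)=0$, that the violating $z$ is fixed, and that the following limits exist:
$$\rho^0\to\rho^\infty,\qquad j/\eta\to j_\infty\in[0,1],\qquad\eta^2k_*\to t_*\in[-\infty,0].$$
If $t_*>-\infty$, then eventually $k_*>-N$, and $u^{k_*}$ is $j$-Lipschitz.

All computations below take place in the region $|x|,|k|\le\eta^{-3}$. There, by (N1), (N4) and $\mu\le\eta^{31}$,
\begin{equation}\label{source}
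\begin{gathered}
u^{k+1}=Au^k+F^k,\qquad|F^k|\le C\eta^2,\\
F^k(x)=S(0,0,u^k[x])-\rho^0\cdot u^k[x]+O(\eta^3).
\end{gathered}
\end{equation}
Duhamel's formula reads
\begin{equation}\label{duhamel}
u^k=A^nu^{k-n}+\sum_{l=0}^{n-1}A^lF^{k-1-l}.
\end{equation}
If $t_*=0$, we take $k=0$ and $n=|k_*|$. Lemma \ref{green} gives
$$|\nabla_zu^0(0)|\le C_*j+C\eta^2\sqrt{|k_*|}=C_*j+o(\eta),$$
which is a contradiction. From now on, let $t_*<0$.

\medskip
\noindent{\it Step 1: compactness.} By \eqref{duhamel} and Lemma \ref{green},
$$|u^k(x)-u^{k-n}(x-n\xi)|\le C\eta\sqrt n+C\eta^2n .$$
Consider $u^k(x)$ as a function of
$$\tilde x:=\eta(x-k\xi),\qquad\tilde t:=\eta^2k,$$
interpolated linearly in $\tilde t$ and continued constantly for $\tilde t<\eta^2k_*$. These functions are $1$-Lipschitz in $\tilde x$ and locally equicontinuous in $\tilde t$. A subsequence converges locally uniformly on $\R^d\times(-\infty,0]$ to a function $\tilde u$.

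Let $z_1\in Y-Y$ and $z_2\in\Lambda$. Splitting $A^l$ into two factors, we get
$$\|\nabla_{z_2}\nabla_{z_1}A^l\|\le C|z_2|^{1/2}(l+1)^{-3/4}.$$
Hence \eqref{duhamel} yields
$$|\nabla_{z_2}\nabla_{z_1}u^k|\le C|z_2|^{1/2}\big(\eta n^{-1/4}+\eta^2n^{1/4}\big).$$
On a compact subset of $\R^d\times(t_*,0]$, we may take $n$ comparable to $\eta^{-2}$. So the functions $\eta^{-1}\nabla_{z_1}u^k$ are uniformly $\frac12$-H\"older continuous in $\tilde x$ there. Their averages along the direction $z_1$ are difference quotients of $u$ in the variable $\tilde x$. It follows that $\tilde u$ is $C^1$ in $\tilde x$ and that
\begin{equation}\label{C1}
\eta^{-1}\nabla_{z_1}u\to z_1\cdot D\tilde u\quad\mbox{locally uniformly in }\R^d\times(t_*,0],
\end{equation}
where $D$ is the gradient in $\tilde x$.

\medskip
\noindent{\it Step 2: the limit equation.} By (N1), the functions $\eta^{-2}\{\HH(0,0,\eta q)-\eta\xi\cdot q\}$ are bounded in $C^2(B_2)$. A subsequence converges in $C^1$ to some $\HH_\infty\in C^{1,1}(B_2)$. By \eqref{C1}, the stencil $u^k[x]$ equals $\eta\,\iota D\tilde u+o(\eta)$ up to a constant. Since $|S_s-\rho^0|\le C\eta$, \eqref{source} gives $\eta^{-2}F\to-\HH_\infty(D\tilde u)$ locally uniformly.

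Let $\chi\in C_c^\infty(\R^d\times(t_*,0))$ and $\chi^k(x):=\chi(\eta(x-k\xi),\eta^2k)$. Since $\sum_y\rho^0_y(y+\xi)=0$, we have
$$\chi^k(x)-\sum_y\rho^0_y\chi^{k+1}(x-y)=-\eta^2\Big\{\chi_{\tilde t}+\frac12\tr(\Sigma D^2\chi)\Big\}+o(\eta^2),$$
where $\Sigma$ is the symmetric matrix with $\Sigma\vartheta\cdot\vartheta=\Var_{\rho^\infty}(\iota\vartheta)$. Letting $\vartheta\to0$ in \eqref{diss}, we see that $\Sigma\vartheta\cdot\vartheta\ge\sigma\NN(\iota\vartheta)$, so $\Sigma$ is positive definite. We multiply \eqref{source} by $\eta^d\chi^{k+1}$, sum by parts and pass to the limit. This gives
\begin{equation}\label{viscous}
\tilde u_{\tilde t}+\HH_\infty(D\tilde u)=\frac12\tr(\Sigma D^2\tilde u)
\end{equation}
in the sense of distributions, with $|D\tilde u|\le1$. By interior parabolic estimates \cite{Lieberman}, $\tilde u$ is a classical solution on $\R^d\times(t_*,0]$. Its spatial derivatives are classical solutions of a linear parabolic equation with a bounded drift and no term of order zero.

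\medskip
\noindent{\it Step 3: $|D\tilde u|\le j_\infty$.} Suppose first that $t_*$ is finite. Then $\tilde u(\cdot,t_*)$ is $j_\infty$-Lipschitz. The difference of $\tilde u$ and a spatial translate is a bounded solution of a linear parabolic equation with a bounded drift. The maximum principle gives the claim.

Suppose next that $t_*=-\infty$. Lemma \ref{large} with $R=\ell/\eta$ gives
\begin{equation}\label{limitlarge}
|\tilde u(\tilde x+\ell e,\tilde t)-\tilde u(\tilde x,\tilde t)|\le\ell\big(j_\infty+C\kappa_0^{-1}\ell^{-1/3}\big)
\end{equation}
for all $\ell\ge1$, $|e|=1$, $\tilde x\in\R^d$ and $\tilde t\le0$. Fix $e$ and set $m:=\sup e\cdot D\tilde u$. Translate $\tilde u$ along a maximizing sequence of points, subtract constants, and pass to a limit by the interior estimates. We obtain a solution of \eqref{viscous} on $\R^d\times(-\infty,0]$ that satisfies \eqref{limitlarge}, and whose derivative in the direction $e$ attains its maximum $m$ at the origin. By the strong maximum principle, this derivative equals $m$ everywhere. Letting $\ell\to\infty$ in \eqref{limitlarge}, we get $m\le j_\infty$.

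\medskip
By \eqref{C1} and Step 3, $\lim\eta^{-1}|\nabla_zu^0(0)|\le|z|j_\infty\le C_*j_\infty$. This contradicts the choice of the sequence.
\end{proof}

\subsection{Hyperbolic scaling limit}

\begin{proof}[Proof of Theorem \ref{main}]
We use the preceding results with $\sigma/2$ in place of $\sigma$. Two points $x,x'$ of $\Lambda_k$ can be joined by at most $C_Y|x-x'|$ steps from $Y-Y$ that stay within distance $C_Y$ of the segment between them, where $C_Y\ge1$ depends only on $Y$. Thus a bound $\alpha$ for the differences along $Y-Y$ in a ball gives the Lipschitz constant $C_Y\alpha$ in a slightly smaller ball.

We begin with the verification of (N1)--(N4). Let $(x_0,t_0)$ be a grid point, and suppose that $|V_x-p_0|\le J'\le J$ a.e. in $\UU_{r'}(x_0,t_0)$. Set $j:=\lambda MJ'$, and consider
\begin{equation}\label{range}
j\le\eta\le C_3\lambda MJ,
\end{equation}
where $C_3=C_3(Y,\sigma)$ is fixed below. If $C_0\ge(1+5C_3)\diam Y$, then (N1) and (N2) hold. At a.e. point near $(x_0,t_0)$, the weights at the slopes $p_0$ and $V_x$ differ by at most $C\lambda MJ$. So (A1), (A3) and continuity give (N3). The derivatives of $S$ and $S_s$ in $(x,t)$ are at most a constant times $h$, and $|S_{xx}|$ is at most a constant times $h^2$. Take $N:=\lfloor r''/h\rfloor$, where $r''>0$ is small and independent of $h$ and of the point. Then (N4) holds, and $B_{2N}\times[k_*,0]$ corresponds to a subset of $\UU_{r'}(x_0,t_0)$. For small $h$, we also have $N\ge\eta^{-30}$.

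Set $\ep:=\min\{1/C_3,1/(2C_Y)\}$. We choose $\ep_0$ so small that Propositions \ref{error} and \ref{gradient}, with this $\ep$, apply to all $\eta$ in \eqref{range}.

\medskip
1. We prove by induction over the time levels that
\begin{equation}\label{induction}
|v(x+hz,t)-v(x,t)-hP(x,t)\cdot z|\le2C_*Jh\quad(z\in Y-Y)
\end{equation}
at all grid points. This is clear for $t=0$. Suppose that it holds for all $t<\bar t$, where $\bar t\le T$ is a time level.

Normalize about any grid point $(x_0,t_0)$ with $t_0\le\bar t$, taking $p_0=P(x_0,t_0)$, $J'=J$ and $r'=r$. By (A2), we have $|P-p_0|\le2J$ in $\UU_r(x_0,t_0)$. Hence \eqref{induction} shows that $u^k$ is $Cj$-Lipschitz in $B_{N+b}$ on the levels earlier than $\bar t$. One step of the scheme changes this constant only by a bounded factor, since $|S_s|\le C$ and $|S_x|\le j/N$. So (N5) holds with $\eta=C_3\lambda MJ$, if $C_3$ is large in terms of $Y$ and $\sigma$.

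Let $E(t)$ be the supremum of $|v-V|$ on the level $t$. Proposition \ref{error}, with $W=U$ and $(x,k_1)=(0,0)$, gives
$$E(t_0)\le E(t_0-n\tau)+CJh\sqrt n\quad\mbox{for }1\le n\le c_1N,\ \ n\tau\le t_0\le\bar t .$$
Since $N\tau$ is bounded below, a number of such steps that is bounded independently of $h$ and $\bar t$ reaches $t=0$. Therefore
\begin{equation}\label{global}
E(t)\le\beta\sqrt h\quad\mbox{for }t\le\bar t,
\end{equation}
with $\beta$ independent of $h$ and $\bar t$. In normalized variables, the error is at most $\lambda M\beta h^{-1/2}$, which is less than $N^{3/5}$ for small $h$. Thus (N6) holds. Proposition \ref{gradient} gives $|\nabla_zu^0(0)|\le C_*j+\ep\eta\le2C_*j$, which is \eqref{induction} on the level $\bar t$. This completes the induction, and \eqref{global} is the claim 1.

\medskip
2. In $\UU_{r'}(x_0,t_0)$, we have $|P-p|\le2J$. By \eqref{induction}, and if $C_3$ was chosen large enough, $v-p\cdot x$ is $C_3J$-Lipschitz in $x$ in $\UU_{3r'/4}(x_0,t_0)$.

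Suppose that $v-p\cdot x$ is $\ell$-Lipschitz in $x$ in $\UU_{r_1}(x_0,t_0)$, where $r_1\le3r'/4$ and $4C_YC_*J'\le\ell\le C_3J$. Fix $r_2<r_1$. Normalize with $p_0=p$ about the grid points of $\UU_{(r_1+r_2)/2}(x_0,t_0)$, taking $\eta=\lambda M\ell$, $j=\lambda MJ'$ and a smaller $r''$. By the claim 1, (N1)--(N6) hold for small $h$. Proposition \ref{gradient} shows that the Lipschitz constant in $\UU_{r_2}(x_0,t_0)$ is at most
$$C_Y(C_*J'+\ep\ell)\le\frac34\ell .$$
After a number of repetitions that depends only on $C_3J/J'$, we reach the Lipschitz constant $4C_YC_*J'$ in $\UU_{r'/2}(x_0,t_0)$. The claim 2 follows if $C_0\ge4C_YC_*$.
\end{proof}

\section{Weak KAM solution on grid}

In this section, $\lambda$ is rational, and $h^{-1}$ and $\tau^{-1}$ are multiples of the index of $\Lambda$ in $\Z^d$. The grid is then $1$-periodic in each variable. Fix $c\in\R^d$. The effective Hamiltonian $\bar H(c)$ is the limit of $-V(x,t)/t$ as $t\to\infty$, for any viscosity solution such that $V-c\cdot x$ is periodic in $x$. By a weak KAM solution, we mean such a $V$ with $V(\cdot,t+1)=V(\cdot,t)-\bar H(c)$.

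\begin{Thm}\label{KAM}
Suppose that one of the following holds.
\begin{enumerate}
\item[{\rm(a)}] $G=G_0(s)+\epsilon G_1(x,t,s)$, where $H_0(p):=G_0(\iota p)$ has a positive definite Hessian, the weights for $G_0$ at the slope $c$ are dissipative, and $|\epsilon|$ is sufficiently small.
\item[{\rm(b)}] The weights $(a_y)$ are dissipative, and $\lambda$ is sufficiently small.
\end{enumerate}
In both cases, the smallness is independent of $h$. Then there are $\alpha,\beta>0$ such that the following holds for all small $h$.
\begin{enumerate}
\item If $v(\cdot,0)-c\cdot x$ is periodic and $\alpha$-Lipschitz, the solution of \eqref{scheme} is $\beta$-Lipschitz in $x$ for all $t\ge0$.
\item Among these solutions, there is one, $\bar v$, such that $\bar v(\cdot,t+1)=\bar v(\cdot,t)-\bar H_h(c)$ for a constant $\bar H_h(c)$.
\item Every such pair satisfies $|\bar H_h(c)-\bar H(c)|\le\beta\sqrt h$. Up to additive constants, every sequence of such $\bar v$ with $h\to0$ has a subsequence that converges locally uniformly to a weak KAM solution $\bar V$. Along it, the discrete derivatives converge wherever $\bar V_x$ exists.
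\end{enumerate}
\end{Thm}

For \eqref{LF}, the dissipativity in (a) means that the unperturbed frequency $H_0'(c)$ lies in the open ball of radius $(\sqrt d\,\lambda)^{-1}$. Resonant frequencies are allowed. We do not claim that $\bar v$ or $\bar H_h(c)$ is unique.

We have no invariant convex set for the time-$1$ map, so we replace Brouwer's theorem, which is used in \cite{Soga}, by the following theorem of Horn \cite{Horn}. {\it Let $X_0\subset X_1\subset X_2$ be nonempty convex subsets of a Banach space $X$, with $X_0,X_2$ compact and $X_1$ open relative to $X_2$. Let $f:X_2\to X$ be continuous. Suppose that, for some $m\in\N$, we have $f^l(X_1)\subset X_2$ for $1\le l<m$ and $f^l(X_1)\subset X_0$ for $m\le l<2m$. Then $f$ has a fixed point in $X_0$.}

\begin{proof}[Proof of Theorem \ref{KAM}]
Let $2\sigma$ be a dissipativity constant of the weights in (a) or (b), and let $C_0=C_0(Y,\sigma)$. We first find $\alpha_0>0$, $J\ge\alpha:=2C_0\alpha_0$ and an integer $m\ge4\sqrt d$ with the following property. If $V(\cdot,0)-c\cdot x$ is periodic and $\alpha$-Lipschitz, then
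\begin{equation}\label{absorb}
|V_x-c|\le J\ \mbox{ for }0\le t\le2m,\qquad|V_x-c|\le\alpha_0\ \mbox{ for }m/2\le t\le2m,
\end{equation}
and Theorem \ref{main} applies with $T=2m$ and $P=c$.

In the case (a), fix $M$ and $\kappa_0$ that are valid for $K=|c|+1$, $J=1$ and all small $\epsilon$. Choose $J\le1$ so small that (A3) holds and that the weights are $\sigma$-dissipative for $|p-c|\le J$ and small $\epsilon$. Set $\alpha_0:=J/(4C_0)$, and choose $m$ with $3\sqrt d/(\kappa_0Mm)\le\alpha_0$. For small $\epsilon$, (V1) gives the first bound in \eqref{absorb}, and (V2) gives $V_{xx}\le3/(\kappa_0Mm)$ for $m/2\le t\le2m$. A periodic function whose Hessian is at most $\nu$ has a gradient bounded by $\sqrt d\,\nu$. This gives the second bound.

In the case (b), the a priori bound on minimizing curves \cite[Subsection 2.8]{Soga} gives $\alpha_0$ such that $|V_x-c|\le\alpha_0$ for $t\ge1$, for all Lipschitz data with $V(\cdot,0)-c\cdot x$ periodic. Then (V1) and (H4) give $J$. Finally, (A1) and (A3) hold for small $\lambda$.

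Let $X$ be the finite dimensional space of periodic functions on the initial level of the grid, modulo constants, normed by the Lipschitz constant. Let $f:X\to X$ be the continuous map $v(\cdot,0)-c\cdot x\mapsto v(\cdot,1)-c\cdot x$. Each periodic grid function has a periodic extension to $\R^d$ with the same Lipschitz constant. We apply the claim 2 of Theorem \ref{main} with $r'=2\sqrt d$, and with $J'=J$ or $J'=\alpha_0$. By periodicity, the local Lipschitz bounds obtained in this way are global. Thus, for initial data in the closed ball of radius $\alpha$ in $X$, the function $v(\cdot,t)-c\cdot x$ is $C_0J$-Lipschitz for $0\le t\le2m$ and $(\alpha/2)$-Lipschitz for $m\le t\le2m$.

Restarting at the times $m,2m,\ldots$ proves the claim 1. For the claim 2, apply Horn's theorem, taking for $X_0$ and $X_2$ the closed balls of radii $\alpha/2$ and $C_0J$, and for $X_1$ the open ball of radius $\alpha$.

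We prove the claim 3. Let $V^h$ be the viscosity solution that starts from the extension of $\bar v(\cdot,0)$. By the claim 1 of Theorem \ref{main}, with a larger $\beta$,
$$|V^h(\cdot,1)-V^h(\cdot,0)+\bar H_h(c)|\le\beta\sqrt h .$$
The exact time-$1$ map is monotone and commutes with constants. Hence
$$|V^h(\cdot,l)-V^h(\cdot,0)+l\bar H_h(c)|\le l\beta\sqrt h\quad\mbox{for all }l\in\N,$$
which gives the estimate of $\bar H_h(c)$. After subtracting constants, a subsequence of $V^h$ converges uniformly on $\R^d\times[0,2m]$ to a viscosity solution $\bar V$ with $\bar V(\cdot,1)=\bar V(\cdot,0)-\bar H(c)$. The functions $\bar v$ have the same limit.

Suppose that $p=\bar V_x(x_0,t_0)$ exists. By periodicity, we may take $1\le t_0\le2$. Near this time, the $V^h$ are uniformly semiconcave in $x$ by (V2). So for each $J'>0$, there is $r'>0$ such that $|V^h_x-p|\le J'$ a.e. in $\UU_{r'}(x_0,t_0)$ for all small $h$ in the subsequence. The claim 2 of Theorem \ref{main} gives the convergence of the discrete derivatives.
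\end{proof}

\section{Necessity of the assumptions}

The constants in Theorem \ref{main} are uniform over all $V$ that satisfy its assumptions. We may therefore test the theorem with data that depend on $h$. First, the claim 2 fails beyond the von Neumann limit. By Lemma \ref{LFdiss}, the next statement applies to \eqref{LF} whenever $H=H(p)$ and \eqref{ball} is violated at $p_0$.

\begin{Prop}
Suppose that $G=G(s)$ and $|\sum_y\rho_y(p_0)e^{\ii\vartheta\cdot y}|>1$ for some $\vartheta$. Then there is $\alpha>0$ with the following property. For all $J,T>0$ and all small $h$, there is a viscosity solution with $|V_x-p_0|\le J$ for which $v(\cdot,t)-p_0\cdot x$ is not $\alpha$-Lipschitz at some $t\le T$.
\end{Prop}
\begin{proof}
We may assume that $\vartheta\in(2\pi/l)\Z^d$ for some $l\in\N$. Consider the finite dimensional space of $l\Lambda$-periodic functions on $\Lambda$, modulo constants, normed by the Lipschitz constant. One step of the normalized scheme, followed by the shift by $y_*$, is a $C^2$ map of this space that does not depend on $h$. It fixes $0$, and its derivative there has an eigenvalue of modulus greater than $1$. So the fixed point is unstable: arbitrarily small data leave a fixed ball after finitely many steps. We take a Lipschitz extension of such data and undo \eqref{normal}. The bound on $V_x$ follows from (V1).
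\end{proof}

Second, linear stability alone does not suffice. The pattern of period three below is adapted from Fornberg's example of nonlinear instability \cite{Fornberg}.

\begin{Prop}
Let $d\ge10$ and $3/d<\lambda<1/\sqrt d$. There are a Tonelli Hamiltonian $H=H(p)$, a constant $\nu>0$ and equi-Lipschitz viscosity solutions $V^h$ with $d\lambda^2|H_p(V^h_x)|^2\le d\lambda^2<1$, such that the solutions $v^h$ of \eqref{LF} with the same initial data satisfy
$$V^h\to-t,\qquad v^h\to-(1+\nu)t\qquad\mbox{uniformly as }h\to0 .$$
Hence {\rm(A3)} cannot be removed from Theorem \ref{main}.
\end{Prop}
\begin{proof}
As $\alpha$ runs over $(0,\infty)$, the ratio $(\sqrt{1+\alpha^2/4}-1)/\alpha$ runs from $0$ to $1/2$. Since $\lambda>3/d$, there is $\alpha>0$ with
\begin{equation}\label{three}
\lambda\Big(\sqrt{1+\alpha^2/4}-1\Big)=\frac{3\alpha}{2d}.
\end{equation}
Set $H(p):=\sqrt{1+|p|^2}+(\max\{|p|^2-\alpha^2,0\})^3$. Let $V^h(\cdot,0)$ be the piecewise linear function of $x^1$ that equals $\alpha h$ on $3h\Z$ and $0$ on the rest of $h\Z$. Then $|V^h_x|\le\alpha$, so that $|H_p(V^h_x)|<1$. By comparison, $0\le V^h+t\le\alpha h$.

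At a grid point with $x^1\in3h\Z$, the centered difference vanishes, and one step of \eqref{LF} changes the value by $-h(\alpha/d+\lambda)$. At the other grid points, the centered difference has modulus $\alpha/2$, and the change is
$$h\Big(\frac\alpha{2d}-\lambda\sqrt{1+\alpha^2/4}\Big).$$
The two changes are equal by \eqref{three}. Hence $v^h(x,t)=V^h(x,0)-(1+\nu)t$ with $\nu:=\alpha/(d\lambda)$.
\end{proof}

We do not know whether (A3) can be removed for the particular scheme \eqref{LF} when $2\le d\le9$.

\end{document}
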